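# A short proof of the high-dimensional consistency of the ZKB selection method in normal multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oda and Yanagihara (2019) proved that the ZKB (kick-one-out) selection method based on their $HCGC_p$ criterion is consistent in normal multivariate linear regression with sample size $n$, $p$ responses and $k$ explanatory variables. They assume that $(p+k)/n\to c\in[0,1)$, that the full model contains the true one, and that the non-centrality parameters of the true variables are uniformly at least of order $n$. We give a short, self-contained proof of this theorem under the same conditions. One exponential inequality, obtained from Markov's inequality and $\log x\le x-1$, controls both kinds of selection error and replaces all calculations of higher moments. The argument also gives an explicit finite-sample error bound and covers their theorem on groups of variables of bounded size.

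## 1 Introduction

Multivariate linear regression relates an $n\times p$ response matrix $\boldsymbol Y$ to a non-random $n\times k$ matrix $\boldsymbol X$ of explanatory variables. Put $N=n-p-k+1$, and assume throughout that $\mathrm{rank}(\boldsymbol X)=k$ and $N>4$. For a subset $j$ of $\omega=\{1,\dots,k\}$, write $k_j$ for its size, $\boldsymbol X_j$ for the corresponding columns of $\boldsymbol X$, and $\omega_j=\omega\setminus j$. The data follow the model

$$\boldsymbol Y=\boldsymbol X_*\boldsymbol\Theta_*+\boldsymbol{\mathcal E}\boldsymbol\Sigma_*^{1/2},\tag{1}$$

where $\boldsymbol X_*=\boldsymbol X_{j_*}$ for an unknown true subset $j_*$, $\boldsymbol\Sigma_*$ is positive definite, and $\boldsymbol{\mathcal E}$ has independent $N(0,1)$ entries.

The ZKB selection method, which goes back to Zhao *et al.* (1986) and Nishii *et al.* (1988), retains a variable when deleting it from the full model increases a selection criterion. The method is called consistent if it returns $j_*$ with probability tending to one. Oda and Yanagihara (2019, Theorem 3.1) established consistency for a class of generalized $C_p$ criteria in the high-dimensional (HD) framework

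$$n\to\infty,\qquad \frac{p+k}{n}\to c\in[0,1).$$

Here each of $p$, $k$ and $k_{j_*}$ may stay bounded or diverge. Bai *et al.* (2018; 2023) obtained strong consistency of related rules without normality. They require $p/n$ to have a positive limit and use thresholds a fixed distance above the null limit of the statistic, so their results do not contain this theorem. Sakurai *et al.* (2025) studied a modification of the threshold of Bai *et al.* (2023).

The original proof is the only one we know that covers the theorem in full. It writes each difference of criteria in terms of a ratio of chi-square variables and bounds the central moments of that ratio of arbitrary even order. This requires moment estimates for central, non-central and inverse chi-square variables, which are combined by a multinomial expansion. For groups of variables it also diagonalizes a non-centrality matrix and spreads its largest eigenvalue by a rotation.

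Our purpose is to remove these calculations. We keep the union bound and the ratio representation, the latter being the classical one for Hotelling's $T^2$ (see Anderson, 2003, chap 5). We then clear the denominator and apply the exponential Markov inequality (Chernoff, 1952) once. This device is known for the central beta distribution (Dümbgen, 1998; Dümbgen and Wellner, 2014). Related inequalities for chi-square variables and Gaussian quadratic forms are due to Laurent and Massart (2000), Birgé (2001) and Rohde and Dümbgen (2008). The variant used here has one closed-form exponent for both tails and all non-centralities, which is what makes the proof short. None of these results is assumed below. Beyond elementary linear algebra and normal theory, we use only the moment generating function of the non-central chi-square distribution.

Section 2 fixes the notation and assumptions. Section 3 states the inequality and the consistency theorems, and the Appendix contains the complete proofs.

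## 2 Preliminaries

Let $\boldsymbol P_j$ be the orthogonal projection onto the column space of $\boldsymbol X_j$, and let $\boldsymbol W_j=\boldsymbol Y'(\boldsymbol I_n-\boldsymbol P_j)\boldsymbol Y$. The generalized $C_p$ criterion with penalty $\alpha>0$ is

$$GC_p(j)=(n-k)\,\mathrm{tr}(\boldsymbol W_j\boldsymbol W_\omega^{-1})+\alpha pk_j .$$

The non-centrality parameter of variable $\ell$ is

$$\delta_{\{\ell\}}=\mathrm{tr}\{\boldsymbol\Sigma_*^{-1}\boldsymbol\Theta_*'\boldsymbol X_*'(\boldsymbol I_n-\boldsymbol P_{\omega_{\{\ell\}}})\boldsymbol X_*\boldsymbol\Theta_*\}.$$

We use the two assumptions of Oda and Yanagihara (2019).

**Assumption A1.** $j_*\subset\omega$.

**Assumption A2.** There is a constant $\kappa>0$, not depending on $(n,p,k)$, such that $\delta_{\{\ell\}}\ge\kappa n$ for all $\ell\in j_*$.

They write A2 as $\inf_{(n,p,k)}\delta_{\{\ell\}}/n>0$ for all $\ell\in j_*$. When $j_*$ grows, their proof uses this bound uniformly in $\ell$. Remark 3.2 shows that the theorem can fail otherwise.

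Next, for a unit vector $\boldsymbol a$ in the column space of $\boldsymbol X$, define

$$K(\boldsymbol a)=N\boldsymbol a'\boldsymbol Y\boldsymbol W_\omega^{-1}\boldsymbol Y'\boldsymbol a,\qquad \delta(\boldsymbol a)=\|\boldsymbol\Sigma_*^{-1/2}\boldsymbol\Theta_*'\boldsymbol X_*'\boldsymbol a\|^2,$$

and rescale the penalty by setting

$$b=\frac{Np\alpha}{n-k}-p.$$

Let $j\subset\omega$ have $m$ elements, and let $\boldsymbol a_1,\dots,\boldsymbol a_m$ be any orthonormal basis of the range of $\boldsymbol P_\omega-\boldsymbol P_{\omega_j}$. Since $\boldsymbol W_{\omega_j}-\boldsymbol W_\omega=\sum_i\boldsymbol Y'\boldsymbol a_i\boldsymbol a_i'\boldsymbol Y$, we have

$$GC_p(\omega_j)-GC_p(\omega)=\frac{n-k}{N}\sum_{i=1}^m\{K(\boldsymbol a_i)-(p+b)\}.\tag{2}$$

For $j=\{\ell\}$ we denote the single basis vector by $\boldsymbol h_\ell$. Under A1,

$$\delta(\boldsymbol h_\ell)=\delta_{\{\ell\}},\qquad\text{and}\qquad \delta(\boldsymbol a_i)=0\ \text{ if } j\cap j_*=\emptyset.\tag{3}$$

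The first equality follows from $\boldsymbol P_\omega\boldsymbol X_*=\boldsymbol X_*$. The second holds because $\boldsymbol a_i$ is orthogonal to the columns of $\boldsymbol X_{\omega_j}$, which then include those of $\boldsymbol X_*$.

## 3 Main Results

### 3.1 The Selection Method

**Definition 3.1** (Oda and Yanagihara, 2019). *An $HCGC_p$ criterion is a $GC_p$ criterion whose penalty satisfies, in the HD framework,*

$$\alpha=\frac{n-k}{N-2}+\beta,\quad\beta>0,\qquad \frac{\sqrt p\,\beta}{k^{1/(2r_1)}}\to\infty,\qquad \frac{k^{1/(2r_2)}p\beta}{n}\to0\tag{4}$$

*for some integers $r_1\ge1$ and $r_2\ge2$.*

**Definition 3.2.** *The ZKB selection method returns $\hat j=\{\ell\in\omega\mid GC_p(\omega_{\{\ell\}})>GC_p(\omega)\}$.*

By (2), variable $\ell$ is selected exactly when $K(\boldsymbol h_\ell)>p+b$.

### 3.2 Consistency of the Selection Method

The only lemma we need says that $K(\boldsymbol a)$ and $p+\delta(\boldsymbol a)$ are unlikely to fall on opposite sides of a threshold (see Appendix A for the proof). For $L>0$, write

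$$\varepsilon(L)=\exp\left\{-\frac{b^2}{8L(1+L/N)}\right\}.$$

**Lemma 3.1.** *Assume A1. Let $\boldsymbol a$ be a non-random unit vector in the column space of $\boldsymbol X$, and put $\mu=p+\delta(\boldsymbol a)$. For every $t>0$,*

$$P\big(\{K(\boldsymbol a)-t\}(\mu-t)\le0\big)\le\exp\left\{-\frac{(\sqrt\mu-\sqrt t)^2}{2(1+t/N)}\right\}.\tag{5}$$

*In particular, this probability is at most $\varepsilon(L)$ if $|\mu-t|\ge b>0$ and $t+b\le L$.*

Applying the lemma once to each variable gives the following theorem (see Appendix B). Part (ii) is Theorem 3.1 of Oda and Yanagihara (2019).

**Theorem 3.1.** *Assume A1.*

(i) *If $b>0$ and $\delta_{\{\ell\}}\ge2b$ for all $\ell\in j_*$, then $P(\hat j\ne j_*)\le k\,\varepsilon(p+2b)$.*

(ii) *If A2 holds and the criterion is an $HCGC_p$ criterion, then $P(\hat j=j_*)\to1$ as $n\to\infty$, $(p+k)/n\to c\in[0,1)$.*

**Remark 3.1.** Part (i) gives consistency under weaker conditions. In the HD framework, with A1 and $\alpha=(n-k)/(N-2)+\beta$, $\beta>0$, it is enough that

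$$p\beta=O(n),\qquad \frac{p\min\{\beta,\beta^2\}}{\log(2k)}\to\infty,\qquad \delta_{\{\ell\}}\ge3p\beta\ \ (\ell\in j_*).$$

Indeed, $p\beta\to\infty$, so (7) below shows that $b\asymp p\beta$ and that $2b\le3p\beta$ eventually. Hence (i) applies, with $-\log\varepsilon(p+2b)\asymp p\min\{\beta,\beta^2\}$.

**Remark 3.2.** Uniformity in A2 cannot be dropped. Take $p=1$, $k=\lfloor n/2\rfloor$, $j_*=\omega$, $\boldsymbol X'\boldsymbol X=n\boldsymbol I_k$ and $\boldsymbol\Sigma_*=1$, and let the $\ell$-th coefficient be $1/\ell$. Then $\delta_{\{\ell\}}/n=\ell^{-2}>0$ for each $\ell$, and $\beta=\sqrt n$ satisfies (4) with $r_1=r_2=2$. However, $\delta_{\{k\}}\to0$, so (5) with $t=p+b\sim\sqrt n$ gives $P(k\in\hat j)\to0$.

### 3.3 Extension to Groups of Variables

Let $\mathcal J$ be a partition of $\omega$ into groups of size at most $M$, each either contained in $j_*$ or disjoint from it.

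**Definition 3.3.** *The extended ZKB selection method returns the union $\hat j_{\mathcal J}$ of the groups $j\in\mathcal J$ for which $GC_p(\omega_j)>GC_p(\omega)$.*

The same lemma handles this method once the penalty in (2) is divided unequally among the summands (see Appendix C). Part (ii) below is Theorem 3.2 of Oda and Yanagihara (2019).

**Theorem 3.2.** *Assume A1, and let $\mathcal J$ be as above.*

(i) *If $b>0$ and $\delta_{\{\ell\}}\ge2Mb$ for all $\ell\in j_*$, then $P(\hat j_{\mathcal J}\ne j_*)\le k\,\varepsilon(p+2Mb)$.*

(ii) *If $M$ is fixed, A2 holds and the criterion is an $HCGC_p$ criterion, then $P(\hat j_{\mathcal J}=j_*)\to1$ as $n\to\infty$, $(p+k)/n\to c\in[0,1)$.*

# Appendix

## A Proof of Lemma 3.1

First, we derive the classical ratio representation. Let the columns of the $n\times(n-k)$ matrix $\boldsymbol Q$ be an orthonormal basis of the range of $\boldsymbol I_n-\boldsymbol P_\omega$. Put $\boldsymbol z=\boldsymbol\Sigma_*^{-1/2}\boldsymbol Y'\boldsymbol a$ and $\boldsymbol G=\boldsymbol Q'\boldsymbol{\mathcal E}$. By (1) and A1,

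$$K(\boldsymbol a)=N\boldsymbol z'(\boldsymbol G'\boldsymbol G)^{-1}\boldsymbol z,\qquad u:=\|\boldsymbol z\|^2\sim\chi^2(p;\delta(\boldsymbol a)).$$

The matrix $\boldsymbol G$ is standard normal, and it is independent of $\boldsymbol z$ because $\boldsymbol Q'\boldsymbol a=\boldsymbol 0$.

Condition on $\boldsymbol z$ and choose an orthogonal matrix $\boldsymbol R$ with first column $\boldsymbol z/\|\boldsymbol z\|$. Then $\boldsymbol{GR}$ is again standard normal. By block inversion, the $(1,1)$ entry of $(\boldsymbol R'\boldsymbol G'\boldsymbol{GR})^{-1}$ is $1/v$, where $v$ is the squared distance from the first column of $\boldsymbol{GR}$ to the span of the other $p-1$ columns. The conditional law of $v$ is chi-square with $n-k-(p-1)=N$ degrees of freedom, whatever the value of $\boldsymbol z$. Thus $K(\boldsymbol a)=Nu/v$, with $v\sim\chi^2(N)$ independent of $u$.

Next, let $w\sim\chi^2(f;\delta)$ and let $s<1/2$, of either sign. The inequality $\log x\le x-1$ at $x=1/(1-2s)$ gives

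$$\log E[e^{sw}]=\frac f2\log\frac1{1-2s}+\frac{s\delta}{1-2s}\le\frac{s(f+\delta)}{1-2s}.\tag{6}$$

Put $\tau=t/N$, $d=\sqrt t+\tau\sqrt\mu$ and $s=(\sqrt t-\sqrt\mu)/(2d)$, so that

$$1-2s=\frac{(1+\tau)\sqrt\mu}{d}>0,\qquad 1+2\tau s=\frac{(1+\tau)\sqrt t}{d}>0.$$

Since $s$ has the sign of $t-\mu$, the event in (5) is $\{s(u-\tau v)\ge0\}$. By Markov's inequality and independence, its probability is at most $E[e^{su}]E[e^{-s\tau v}]$. By (6), the logarithm of this product is at most

$$\frac{s\mu}{1-2s}-\frac{st}{1+2\tau s}=\frac{sd(\sqrt\mu-\sqrt t)}{1+\tau}=-\frac{(\sqrt\mu-\sqrt t)^2}{2(1+\tau)}.$$

This proves (5).

Finally, if $|\mu-t|\ge b>0$ and $t+b\le L$, the interval between $t$ and $\mu$ contains a subinterval of $(0,L]$ of length $b$. Hence $|\sqrt\mu-\sqrt t|\ge b/(2\sqrt L)$, and the right side of (5) is at most $\varepsilon(L)$. □

## B Proof of Theorem 3.1

(i) Apply Lemma 3.1 with $\boldsymbol a=\boldsymbol h_\ell$, $t=p+b$ and $L=p+2b$. By (3), $\mu=t-b$ if $\ell\notin j_*$, and $\mu\ge t+b$ if $\ell\in j_*$. In either case, a wrong decision on $\ell$ implies the event in (5) and so has probability at most $\varepsilon(L)$. Summing over $\ell$ proves (i).

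(ii) By (4),

$$b=\frac{2p}{N-2}+\frac{N}{n-k}\,p\beta.\tag{7}$$

Put $y=b/\sqrt p$. Since $N/n\to1-c>0$ and $N/n\le N/(n-k)\le1$, the two limits in (4) give

$$y/k^{1/(2r_1)}\to\infty,\qquad b=o(n).$$

In particular, $y\to\infty$. For some constant $C$ and all large $n$, we therefore have

$$2b\le\kappa n,\qquad k\le y^{2r_1},\qquad L=p+2b\le3py,\qquad 1+L/N\le C.$$

By A2, part (i) applies. As $b^2=py^2$, it yields

$$P(\hat j\ne j_*)\le y^{2r_1}e^{-y/(24C)}\to0.\qquad\square$$

## C Proof of Theorem 3.2

(i) Put $L=p+2Mb$. The group sizes sum to $k$, so it suffices to show that the decision on a group $j$ of size $m$ is wrong with probability at most $m\varepsilon(L)$.

Suppose that $j\cap j_*=\emptyset$. By (2), selecting $j$ requires $K(\boldsymbol a_i)>p+b$ for some $i$. By (3) and Lemma 3.1, each of these $m$ events has probability at most $\varepsilon(L)$.

Suppose that $j\subset j_*$, and fix $\ell\in j$. The vector $\boldsymbol h_\ell$ lies in the column space of $\boldsymbol X$ and is orthogonal to the columns of $\boldsymbol X_{\omega_j}$, so we may take $\boldsymbol a_1=\boldsymbol h_\ell$ in (2). Set

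$$t_1=p+(2m-1)b,\qquad t_2=\dots=t_m=p-b.$$

These numbers sum to $m(p+b)$, so omitting $j$ requires $K(\boldsymbol a_i)\le t_i$ for some $i$. Since $\delta(\boldsymbol a_1)\ge2mb$, every $i$ satisfies $p+\delta(\boldsymbol a_i)\ge t_i+b$ and $t_i+b\le L$. If $t_i>0$, Lemma 3.1 gives $P(K(\boldsymbol a_i)\le t_i)\le\varepsilon(L)$. If $t_i\le0$, this probability is zero, because $K(\boldsymbol a_i)>0$ almost surely.

(ii) Let $y$ be as in Appendix B. For some constant $C$ and all large $n$, we have $2Mb\le\kappa n$, $k\le y^{2r_1}$, $L\le3Mpy$ and $1+L/N\le C$. Part (i) then gives $P(\hat j_{\mathcal J}\ne j_*)\le y^{2r_1}e^{-y/(24MC)}\to0$. □
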